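# Decentralized Laplacian Kernelized Bandit: Minimax Regret on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a gang of kernelized bandits that has no central learner. A user graph makes the reward functions smooth, as in the Laplacian kernelized bandit of Wu and Amini. A communication network, with a latency and a bandwidth on each link, limits what the users can tell one another. We determine the minimax regret, up to logarithmic factors, for every pair of a user graph and a network. The result covers the linear kernel, with the correct dependence on the dimension, and the squared exponential kernel. The regret is given by a convex program that groups users into pools and routes each pool over a tree. The matching algorithm draws its pools before seeing any reward and lets each pool learn alone. Gossip, network coding and a joint posterior over all users can therefore gain at most logarithmic factors in the worst case. The lower bound turns the dual of the program into random smooth rewards together with cuts that move through the network over time. As one consequence, users who talk only along the user graph match the best central learner, up to logarithms and an additive term free of the diameter and the spectral gap.

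## 1 Introduction

A graph can play two roles in a multi-user bandit problem. It can say whose rewards are alike, and it can say who is able to talk to whom. A user gains from another user's data only if the two are alike and the data arrive in time.

The first role defines the Gang of Bandits [1]. Wu and Amini [2] extended it to non-linear rewards by turning the Laplacian penalty into one multi-user kernel. Their learner is central and sees every reward at once. The second role defines cooperative bandits [3, 4, 5]. Guarantees there are usually stated through one summary of the network, such as a spectral gap or a clique cover number, and lower bounds concern particular networks. The two settings are contrasted in [2, Appendix A]. Neither says how small the regret can be for a given user graph and a given network.

We answer this question. At each time scale, group the users into pools and give each pool a tree in the network. The pools pay for their statistical error and for the disagreement among their members. Their trees must be shallow and must share the bandwidth. Let $V_h$ be the least cost of a fractional grouping at scale $h$. We prove that
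$$
\text{minimax regret}\;=\;\tilde\Theta\Big(\text{expected arrivals per round}+\sum_{h=1,2,4,\dots\le T}V_h\Big).
$$

The lower bound is the main difficulty. Similar users may be scattered, so their messages compete with those of strangers. A protocol may encode many users' data together, and a single received bit may redirect a user's exploration. Moreover, bounds that look only at latency or only at bandwidth can both be polynomially loose. We show that whenever no cheap grouping exists, many users are isolated in a sense that defeats every protocol.

Our contributions are as follows.

- We characterize the minimax regret for every user graph, network and vector of arrival rates (Theorem 2.1).
- We give an algorithm, `LK-Pool`, that attains it. Its pools can be planned in polynomial time (Theorem 4.1, Proposition 3.1).
- We prove a lower bound that holds on every network and against every protocol (Theorem 4.2).
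- We derive explicit rates when messages follow the user graph, when users are identical, and when latency and bandwidth interact (Section 4.3).

**Notations.** We write $p(S)=\sum_{u\in S}p_u$ for the total arrival rate of a set $S$. The rate of all nodes is $\bar p>0$, and $p_{\min}$ is the least positive rate. We set $\Lambda=\lceil\log_2(4nT/p_{\min})\rceil\ge2$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. The letter $C$ denotes a universal constant that may change between uses. Sums over $h$ run over the powers of two in $[1,T]$.

## 2 Problem Formulation

### 2.1 Gang of Bandits over a Network

There are $n$ nodes $\mathcal U=\{1,\dots,n\}$ and a fixed arm set $\mathcal D$. Two simple undirected graphs are defined on $\mathcal U$.

- The **user graph** $G=(\mathcal U,\mathcal E)$ has weights $w_e>0$ and Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_n$.
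- The **network** $\mathcal N$ has links $\ell$, each with an integer latency $\tau_\ell\ge1$ and a bandwidth $c_\ell\in\{1,2,\dots,\infty\}$.

The nodes are divided into fixed blocks. Independently across blocks and rounds, each block activates at most one member, and node $u$ is active with probability $p_u$. One block with $p_u=1/n$ gives the uniformly drawn user of [2]. Singleton blocks with $p_u=1$ give the synchronous model of [3]. A node with $p_u=0$ acts as a server or router.

In round $t$, each node first receives the messages that are due. Each active node $u$ then picks an arm $x$ and observes $f_u(x)$ plus independent standard Gaussian noise. Finally, every node writes a message on each of its links.

A message written on $\ell$ has $c_\ell d$ bits and is received in round $t+\tau_\ell$. It is unrestricted if $c_\ell=\infty$. The unit $d$ is the dimension of the reward model (Section 4.1). It is the ambient dimension for the linear kernel and $1$ in our other examples.

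A node acts on its own activations, its own rewards, its received messages and a shared random seed. The protocol knows everything except the reward functions. The regret $\mathcal R_T$ is the sum of $\sup_{x'}f_u(x')-f_u(x)$ over all activations up to round $T$. A **central learner** corresponds to the complete network with $\tau_\ell=1$ and $c_\ell=\infty$.

### 2.2 Regularity Model

Let $\mathcal H_x$ be the reproducing kernel Hilbert space of a base kernel $K_x$, with feature map $\varphi$ and $K_x(x,x)\le1$. We use the graph penalty of [2], and replace its ridge term by a bound for each user:
$$
\mathcal F_B=\Big\{f_{1:n}:\ \max_u\|f_u\|_{\mathcal H_x}\le1,\ \ \sum_{\{i,j\}\in\mathcal E}w_{ij}\|f_i-f_j\|_{\mathcal H_x}^2\le B^2\Big\}.
$$
The minimax regret is $R_T^*=\inf_{\text{protocols}}\sup_{f\in\mathcal F_B}\mathbb E\,\mathcal R_T$.

### 2.3 From Two Graphs to One Pooling Program

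Let $\Xi_B=\{\xi\in[0,2]^{\mathcal E}:\sum_ew_e\xi_e^2\le B^2\}$. Write $\mathrm{dist}_\xi$ for the shortest-path distance in $G$ with edge lengths $\xi$. For $f\in\mathcal F_B$, the lengths $\xi_{ij}=\|f_i-f_j\|_{\mathcal H_x}$ lie in $\Xi_B$, and $\|f_u-f_v\|_\infty\le\mathrm{dist}_\xi(u,v)$.

Put $r(m)=\min\{m,d\sqrt m\}$. This is the order of the regret of one learner over $m$ interactions.

**Definition 2.1 (Pool).** An *$h$-pool* $Q$ consists of

- a set of members $S\subseteq\mathcal U$;
- an anchor $o$, lying in the same component of $G$ as every member;
- a rooted tree in $\mathcal N$ that contains $S$ and whose root-to-node paths have latency at most $h$.

Its cost under lengths $\xi$ is
$$
\mathrm{cost}_\xi(Q)=r\big(h\,p(S)\big)+h\sum_{u\in S}p_u\,\mathrm{dist}_\xi(u,o).
$$

The tree may pass through non-members. The anchor is used only to measure disagreement.

**Definition 2.2 (Pooling value).** Let
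$$
V_h=\min_z\ \max_{\xi\in\Xi_B}\ \sum_Qz_Q\,\mathrm{cost}_\xi(Q),\tag{1}
$$
where the weights $z_Q\in[0,1]$ on $h$-pools satisfy
$$
\sum_{Q:\ u\text{ is a member}}z_Q\ge1\ \text{ for every node }u,\qquad\sum_{Q:\ \ell\text{ is in its tree}}z_Q\le hc_\ell\ \text{ for every link }\ell.\tag{2}
$$
Define $\mathcal W_T=\bar p+\sum_hV_h$.

Singleton pools use no links, so the program is always feasible.

**Theorem 2.1 (Minimax regret).** *Consider one of the following base kernels:*

- *the linear kernel on the unit ball of $\mathbb R^d$;*
- *a fixed squared exponential kernel on a fixed cube, with $d=1$;*
- *a fixed non-constant kernel on a fixed finite arm set, with $d=1$.*

*For every user graph, network, arrival rates, $B\ge0$ and $T\ge1$,*
$$
R_T^*=\tilde\Theta(\mathcal W_T).
$$
*The hidden constants and exponents are universal in the linear case. In the other cases they depend only on the kernel and the arm set.*

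## 3 The Pooling Algorithm

The algorithm uses a finite net $\mathcal D_0\subseteq\mathcal D$ and a parameter $\Gamma$, both specified in Assumption 1 below.

### 3.1 Learning inside a Pool

A pool with members $S$ learns the average function $\bar f=\sum_{u\in S}p_uf_u/p(S)$ by batched elimination. Its members share a candidate set $\mathcal A$, initially $\mathcal D_0$. Let $J=\lceil2\Gamma d\rceil$. A batch of $s$ rounds, with $N=s\,p(S)$ and $\nu=J/N$, runs as follows.

1. All members compute the same design $x_1,\dots,x_J\in\mathcal A$. Each $x_i$ maximizes the Gaussian process posterior variance given $x_1,\dots,x_{i-1}$, for kernel $K_x$ and noise variance $\nu$.
2. An active member plays $x_i$ for a uniformly random $i$. It clips the reward to $[-\Lambda,\Lambda]$, rounds it without bias to a neighboring integer, and adds it to coordinate $i$ of a local vector.
3. In an **exchange**, these vectors are summed up the tree, and the total $Y\in\mathbb Z^J$ is sent back down.
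4. Every member computes
$$
\hat f(x)=\mathbf k(x)^\top(\mathbf K+\nu I)^{-1}\nu Y,\qquad\omega=C_0\Gamma\Lambda^{3/2}d/\sqrt N.
$$
Here $\mathbf K$ and $\mathbf k(x)$ are the kernel matrix and vector of the design, and $C_0$ is a large universal constant. If $\omega<1$, the arms with $\hat f(x)<\max_{\mathcal A}\hat f-2\omega$ are removed.

Each vector sent in an exchange has $O(\Gamma d\Lambda)$ bits.

### 3.2 Decision Strategy

**Algorithm `LK-Pool`.** Every user starts with an arbitrary fallback arm. Run the following epoch for $h=1,2,4,\dots$ until the horizon ends.

1. Draw pools and a transmission schedule by rounding a solution of (1), as in Lemma B.2.
2. In all pools at once, start the procedure of Section 3.1 afresh, with batches of $1,2,4,\dots,h$ rounds.
3. While an exchange is in progress, each user plays its fallback arm.
4. At the end of the epoch, each user takes a surviving arm of its pool as its new fallback arm.

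The fallback arm keeps waiting cheap. Its regret is controlled by the previous epoch, even though the pools have changed.

### 3.3 Practical Implementation

Program (1) has exponentially many variables, but the proof of our lower bound supplies an approximate solver.

**Proposition 3.1 (Planning).** *Under Assumption 2 below, one can compute weights that satisfy (2) with $2hc_\ell$ in place of $hc_\ell$ and have objective at most $C\Lambda^{11}R_T^*/\Delta$. This takes a number of shortest-path computations and projections onto $\Xi_B$ that is polynomial in $n$, $T$, $1/p_{\min}$ and $1/\Delta$.*

`LK-Pool` accepts these weights. For the kernels of Theorem 2.1, it remains minimax optimal up to logarithms.

## 4 Regret Analysis

### 4.1 Assumptions

**Assumption 1 (Dimension at most $\Gamma d$).** For some $\Gamma\ge1$, the kernel matrix $\mathbf K$ of any $2nT$ arms, with repetitions allowed, satisfies $\log\det(I+\mathbf K)\le\Gamma d$. There is also a $1/T$-net $\mathcal D_0$ of $\mathcal D$, in the distance $\|\varphi(x)-\varphi(x')\|$, with $\log|\mathcal D_0|\le\Gamma d$.

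**Assumption 2 (Dimension at least $d$).** There are orthonormal $g_1,\dots,g_d\in\mathcal H_x$, a map $a$ from $\mathcal D$ to the unit ball of $\mathbb R^d$, and $\Delta>0$ such that every $g_\theta=\sum_i\theta_ig_i$ satisfies
$$
\sup_{x'}g_\theta(x')-g_\theta(x)\ge\Delta\big(\|\theta\|-\langle\theta,a(x)\rangle\big)\quad\text{for all }x\in\mathcal D.
$$

The linear kernel on the unit ball satisfies both, with $\Gamma=O(\Lambda)$, $a(x)=x$ and $\Delta=1$.

Every non-constant kernel satisfies Assumption 2 with $d=1$. Take a non-constant $g_1$ of unit norm, let $\Delta=(\sup g_1-\inf g_1)/2$, and let $a$ be $g_1$ rescaled affinely to $[-1,1]$. With $d=1$, Assumption 1 holds with $\Gamma=O(\Lambda^{k+1})$ for the squared exponential kernel on $[0,1]^k$ [6, Theorem 5]. It holds with $\Gamma=O(K\Lambda)$ for any kernel on $K$ arms.

### 4.2 Matching Regret Bounds

**Theorem 4.1 (Regret of `LK-Pool`).** *Under Assumption 1, for every $f\in\mathcal F_B$,*
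$$
\mathbb E\,\mathcal R_T\le C\,\Gamma^2\Lambda^6\,\mathcal W_T.
$$

**Theorem 4.2 (Lower bound).** *Under Assumption 2,*
$$
R_T^*\ge\frac{\Delta\,\mathcal W_T}{C\Lambda^{12}}.
$$

With the values of $\Gamma$ and $\Delta$ above, these two theorems prove Theorem 2.1.

### 4.3 Explicit Rates

By Theorem 2.1, the following estimates of $\mathcal W_T$ are also estimates of the minimax regret. Their proofs are in Appendix D.

**Case 1: Messages Follow the User Graph.**

**Proposition 4.1.** *Let $p_u=p$ for all $u$. Suppose every edge of $G$ is a link of latency at most $\tau$. Let $\mathcal W_T^{\mathrm c}$ be the pooling value of a central learner, and let $N=npT$. Then*
$$
\mathcal W_T=\tilde O\big(\mathcal W_T^{\mathrm c}+nd\sqrt{p\tau}\big),\qquad
\mathcal W_T^{\mathrm c}=\tilde O\Big(np+\min_{k:\ \lambda_{k+1}>0}\Big\{d\sqrt{kN}+\frac{BN}{\sqrt{n\lambda_{k+1}}}\Big\}\Big),
$$
*where $\lambda_{n+1}=\infty$.*

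For example, take one uniform user per round, unit latency and $T\ge n$. The additive term $d\sqrt n$ is then at most the single-user rate $d\sqrt T$. So for the squared exponential kernel, **one bit per edge per round replaces the central learner on every user graph**, up to logarithms.

**Case 2: Identical Users.**

**Proposition 4.2.** *Let $B=0$, and let all users of positive rate lie in one component of $G$. Let $\mathcal N(u,t)$ be the set of nodes within latency $t$ of $u$. For every network,*
$$
\mathcal W_T=\tilde\Theta\bigg(\bar p+\sum_{t=1}^T\sum_{u:\,p_u>0}p_u\min\Big\{1,\frac{d}{\sqrt{t\,p(\mathcal N(u,t))}}\Big\}\bigg).
$$

In this classical cooperative setting, only the volume growth of the network matters. The bandwidths drop out. On a path with uniform rate and latency, the sum is at least of order $nd\sqrt{p\tau}$ once $T\ge\max\{\tau,d\sqrt{\tau/p}\}$. The additive term in Case 1 is therefore necessary.

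**Case 3: Communities Scattered across Sites.** There are $s$ sites, each with $k$ always-active users and one gateway. The user graph consists of $k$ disjoint cliques, each with one user at every site, and $B=0$. Users reach their gateway by links of unit latency and infinite bandwidth. Each gateway reaches one hub by a link of latency $1$ and bandwidth $c\le k$. It reaches a second hub by a link of latency $\tau$ and infinite bandwidth.

**Proposition 4.3.** *In this example,*
$$
\mathcal W_T=\tilde\Theta\Big(k\,r(sT)+sk\,r\big(\min\{T,\tau,k/c\}\big)\Big).
$$

If either constraint is removed, the second term falls to $sk$, the cost of one round. With both constraints, it can exceed the central regret by a factor $\sqrt s$.

**Scope.** We assume a fixed arm set, random arrivals, and known graphs, rates and $B$. The central guarantees of [2] also allow changing arm sets. Theorems 4.1 and 4.2 differ by a power of $\Gamma$. They therefore do not settle Matérn kernels, or the dependence on the number of unstructured arms. We have not optimized the logarithmic factors.

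## A Related Work

**Gangs of bandits.** The algorithms of [1, 2] maintain one joint estimate for all users, and [7] sharpens the confidence widths for a related multitask kernel. These are upper bounds for a central learner. For $k$ unrelated communities, the effective-dimension bound of [2] grows linearly in $k$. In our setting, Proposition 4.1 gives $\sqrt k$ without a central learner.

**Cooperative bandits.** Dubey and Pentland [3] combine a task kernel with delayed messages, and bound the regret through a power of the communication graph. The gossip-based bounds in [4, 5, 8] involve the spectral gap. Amani et al. [5] also determine the communication needed with a server. Barnea, Lancewicki and Mansour [9] obtain diameter-free regret with short messages for identical users and finitely many arms. Theirs is the closest precedent for Cases 1 and 2. Partitioning a network around local centers appears in [10]. Heterogeneous users are treated in [11] through exact clusters, and in [12] with full information. To our knowledge, no earlier work gives matching regret bounds for every network, with limits on both latency and bandwidth.

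**Distributed computing.** Optimality on every topology follows the program of Haeupler, Wajc and Zuzic [13, 14]. We use their moving cuts, which generalize an argument of Das Sarma et al. [15], and their idea of obtaining such cuts from dual link prices. Their problems prescribe who must communicate with whom. Here the protocol may choose whom to pool, and may trade communication against bias and noise. Lemmas B.3 and B.4 handle this choice and are our main technical contribution.

**Other tools.** Merging by repeated matching comes from network design [16], and scheduling by random delays from [17]. The learner inside a pool follows batched kernel elimination [18]. Inequality (8) is a standard bound for Gaussian mixtures [19]. The spectral estimate in Appendix D uses the easy direction of the higher-order Cheeger inequality.

## B Proofs in Analysis

We state four lemmas, which are proved in Appendix C. The first two give the upper bound.

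**Lemma B.1 (Accuracy of a pool).** *Under Assumption 1, the following holds for a given pool and epoch with probability at least $1-1/T$. After every batch, each surviving arm satisfies $\sup\bar f-\bar f(x)\le4\min\{1,\omega\}+1/T$.*

A **plan** $\mathcal P$ is a collection of $h$-pools whose member sets partition $\mathcal U$. Its cost is the sum of their costs, and $\mathrm{load}_\ell(\mathcal P)$ counts the trees that contain $\ell$.

**Lemma B.2 (Rounding and scheduling).** *Let $z$ satisfy (2), with $2hc_\ell$ in place of $hc_\ell$. There is a random plan $\mathcal P$ whose pools can all complete an exchange within $C\Gamma\Lambda^2h$ rounds, and which satisfies*
$$
\mathbb E\,\mathrm{cost}_\xi(\mathcal P)\le2\Lambda\sum_Qz_Q\,\mathrm{cost}_\xi(Q)\quad\text{for every }\xi.
$$

For the lower bound, fix $h$, lengths $\xi\in\Xi_B$, and link prices $\pi_\ell\ge0$ that vanish when $c_\ell=\infty$. Define
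$$
m(S)=h\,p(S),\qquad\Pi=\sum_{\ell:\,c_\ell<\infty}\pi_\ell c_\ell,\qquad A=8\Lambda,\qquad\beta=16\Lambda.
$$
We call $m(S)$ the mass of $S$.

A **level** is a number $\varepsilon\in\{1/h,2/h,4/h,\dots,1/2\}$. A **stage** of that level is a number $M=2^j$, $j\in\mathbb Z$, with
$$
hp_{\min}/2<M\le hn\qquad\text{and}\qquad M<d^2/\varepsilon^2.
$$
There are at most $\Lambda$ levels, each with at most $\Lambda$ stages.

For a pair $(\varepsilon,M)$, let $\rho_1=\mathrm{dist}_\xi/\varepsilon$. Let $\rho_2$ be the shortest-path distance in $\mathcal N$ with link lengths
$$
\frac{2\Lambda^2\tau_\ell}{h}+\frac{\pi_\ell}{\varepsilon M},
$$
and put $\rho=\max\{\rho_1,\rho_2\}$. A node is **isolated** at $(\varepsilon,M)$ if its closed unit $\rho$-ball has mass less than $AM$. Let $I_{\varepsilon,M}$ be the set of these nodes.

**Lemma B.3 (Few isolated users give a cheap plan).** *One can construct in polynomial time a plan with*
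$$
\mathrm{cost}_\xi(\mathcal P)+\sum_\ell\pi_\ell\,\mathrm{load}_\ell(\mathcal P)\le20\Lambda^2\Big(\bar p+\sum_{\varepsilon,M}\varepsilon\,m(I_{\varepsilon,M})\Big).
$$

**Lemma B.4 (Isolated users force regret).** *Under Assumption 2, for every pair $(\varepsilon,M)$ and every integer $h'$ with $1\le h'\le h/(4\beta\Lambda^2)$,*
$$
\varepsilon\,m(I_{\varepsilon,M})\le\frac{16\beta h}{\Delta h'}\,R_T^*+256A\beta\,h'\,\Pi.
$$

### B.1 Proof of Theorem 4.1

Let $\xi$ be the edge lengths of the true $f$, and let $\Psi_h$ be the cost under $\xi$ of the plan in epoch $h$. Lemma B.2 gives $\mathbb E\Psi_h\le2\Lambda V_h$.

The regret of a member $u$ at an arm $x$ is at most $\sup\bar f-\bar f(x)+2\|f_u-\bar f\|_\infty$. By the triangle inequality through the anchor,
$$
\sum_{u\in S}p_u\|f_u-\bar f\|_\infty\le2\sum_{u\in S}p_u\,\mathrm{dist}_\xi(u,o).
$$
The term $1/T$ and the failure event in Lemma B.1 add $O(1/T)$ per activation in expectation. They contribute $O(\bar p)$ in total. The remaining regret has three parts.

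*Batches.* The first batch of an epoch costs at most $2\bar p$. A batch of length $s\in[2,h]$ plays survivors of the batch of length $s/2$. By Lemma B.1 it costs at most $C\Gamma\Lambda^{3/2}\Psi_h$, summed over pools. An epoch has at most $\Lambda$ batches.

*Exchanges after the first epoch.* By Lemma B.1, the fallback arms chosen in epoch $h$ cost at most $C\Gamma\Lambda^{3/2}\Psi_h/h$ per round. By Lemma B.2, they are played for at most $C\Gamma\Lambda^3h$ rounds in the next epoch.

*Exchanges in the first epoch.* These cost at most $C\Gamma\Lambda^3\bar p$.

No epoch with $h>T$ begins within the horizon. Adding the three parts gives
$$
\mathbb E\,\mathcal R_T\le C\Gamma\Lambda^3\bar p+C\Gamma^2\Lambda^{9/2}\sum_h\mathbb E\Psi_h\le C\Gamma^2\Lambda^6\mathcal W_T.\qquad\square
$$

### B.2 Proof of Theorem 4.2

First give all users the same function $g_\theta$, with $\theta$ uniform on $\{\pm1/\sqrt d\}^d$. The actions in round one are independent of $\theta$, so
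$$
R_T^*\ge\Delta\bar p.\tag{3}
$$

We claim that for every $h$, $\xi$ and $\pi$, some plan satisfies
$$
\mathrm{cost}_\xi(\mathcal P)+\sum_\ell\pi_\ell\,\mathrm{load}_\ell(\mathcal P)-h\Pi\le\bar R:=C\Lambda^{11}R_T^*/\Delta.\tag{4}
$$
Let $h'=\lfloor h/(C_1\Lambda^6)\rfloor$ for a large universal $C_1$. If $h'=0$, use singleton pools. They have no load and cost at most $h\bar p$, so (3) gives (4).

If $h'\ge1$, insert Lemma B.4 into Lemma B.3. There are at most $\Lambda^2$ pairs $(\varepsilon,M)$, so the cost plus the price of the plan is at most
$$
20\Lambda^2\bar p+C\Lambda^5\,\frac h{h'}\,\frac{R_T^*}{\Delta}+C\Lambda^6h'\Pi.
$$
For $C_1$ large enough, the last term is at most $h\Pi$. Also $h/h'\le2C_1\Lambda^6$. Together with (3), this proves (4).

The objective in (1) is linear in $z$. It is continuous and concave in $\xi$, because a shortest-path distance is a minimum of linear functions. Both variables range over compact convex sets, so the minimax theorem gives
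$$
V_h=\max_{\xi\in\Xi_B}\ \min_{z\text{ satisfying (2)}}\ \sum_Qz_Q\,\mathrm{cost}_\xi(Q).\tag{5}
$$
For fixed $\xi$, dualize the link constraints with multipliers $\pi$. Every plan satisfies the covering constraints, so (4) bounds the dual function by $\bar R$. Linear programming duality gives $V_h\le\bar R$. Sum over $h$ and use (3). $\square$

### B.3 Proof of Proposition 3.1

A plan has at most $n$ nonempty pools, so we set $\pi_\ell=0$ whenever $c_\ell\ge n$. Restrict the other prices to $[0,\bar\pi]$, where $\bar\pi\ge2\bar R$. Since $R_T^*\le2nT$, such a $\bar\pi$ of polynomial size is known.

Run projected online gradient ascent on $(\xi,\pi)$. At step $j$, construct a plan $\mathcal P_j$ that satisfies (4) at the current point. Use the left side of (4) for this plan as the concave payoff.

The average regret of this method after $k$ steps is $O(\text{diameter}\times\text{gradient bound}/\sqrt k)$ [21], and both factors are polynomial. After polynomially many steps it is at most $\bar p\le\bar R$. The average payoff is then at most $2\bar R$ at every point $(\xi,\pi)$.

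Let $z$ be the average of the plans. Taking $\pi=0$ bounds its objective by $2\bar R$. Putting the price $\bar\pi$ on a single link bounds its load there by $hc_\ell+1\le2hc_\ell$. $\square$

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

Condition on the earlier batches. If $\omega\ge1$, no arm is removed and the claim is trivial. Suppose $\omega<1$, so that $J\le N\le nT$.

Let $\sigma_i^2$ be the posterior variance after $i$ design points. Repeating each design point $\lceil1/\nu\rceil$ times uses at most $2nT$ points. The greedy choice and Assumption 1 therefore give, for $x\in\mathcal A$,
$$
J\log\big(1+\sigma_J^2(x)/\nu\big)\le\sum_{i=1}^J\log\big(1+\sigma_{i-1}^2(x_i)/\nu\big)=\log\det(I+\mathbf K/\nu)\le J/2.
$$
Hence $\sigma_J^2(x)\le\nu$. With $\alpha=(\mathbf K+\nu I)^{-1}\mathbf k(x)$, expanding the square shows that
$$
\sigma_J^2(x)=\Big\|\varphi(x)-\sum_i\alpha_i\varphi(x_i)\Big\|^2+\nu\|\alpha\|^2.
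$$
So $\|\alpha\|\le1$, and $|\bar f(x)-\sum_i\alpha_i\bar f(x_i)|\le\sqrt\nu$.

Clipping changes each mean reward by $O(1/(nT))$, and $\|\alpha\|_1\le\sqrt J$. Therefore $|\mathbb E\hat f(x)-\bar f(x)|\le C\sqrt\nu$.

The estimate $\hat f(x)$ is a sum of independent terms, one for each block and round. Each term is bounded by $\nu\Lambda$, and their second moments sum to at most $3N\nu^2\|\alpha\|^2/J\le3\nu$.

Put $b=\log(2|\mathcal D_0|T\Lambda)=O(\Gamma d\Lambda)$. For large $C_0$, the condition $\omega<1$ implies $\nu b\le1$. Bernstein's inequality and a union bound over arms and batches now give, with probability at least $1-1/T$,
$$
|\hat f(x)-\bar f(x)|\le C\Lambda\sqrt{\nu b}\le\omega.
$$
On this event the best arm of $\mathcal D_0$ is never removed, and every survivor is within $4\omega$ of it. The net adds $1/T$. $\square$

### C.2 Proof of Lemma B.2

Keep each pool independently with probability $\min\{1,\Lambda z_Q\}$. Give it an independent delay $\delta$, uniform on $\{0,\dots,h-1\}$.

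Divide time into slots. In the tree of a kept pool, a node at latency $s$ from the root sends upward in slot $\delta+h-s$ and downward in slot $\delta+h+s$. The whole exchange takes at most $3h$ slots.

A given node is left uncovered with probability at most $e^{-\Lambda}\le1/(4n)$. For a link of finite bandwidth and a given slot, the number of kept pools that use them is a sum of independent indicators with mean at most $4\Lambda c_\ell$. By Chernoff's bound, it exceeds $24\Lambda c_\ell$ with probability at most $2^{-24\Lambda}$. There are at most $3hn^2$ such pairs of a link and a slot.

With probability at least $1/2$, none of these failures occurs. Condition on this event, which at most doubles the expected cost. Let each node remain a member of one kept pool, and discard empty pools. This cannot raise any cost.

A slot of $\kappa=O(\Gamma\Lambda^2)$ rounds is long enough to send $24\Lambda c_\ell$ vectors over $\ell$. Number the slots from zero. A vector sent in slot $k$ arrives by round
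$$
(k+1)\kappa+\tau_\ell\le(k+\tau_\ell)\kappa+1,
$$
which is the start of slot $k+\tau_\ell$. The schedule is therefore valid. $\square$

### C.3 Proof of Lemma B.3

Nodes of rate zero form singleton pools at no cost. We process the levels in increasing order. Call a user *served* once it belongs to a pool. Let $U_\varepsilon$ be the set of users of positive rate that are unserved at the start of level $\varepsilon$. The users $U_1$ that remain after the last level become singleton pools.

**Step 1: Merging within a level.** Each user of $U_\varepsilon\setminus\bigcup_MI_{\varepsilon,M}$ starts as a group of which it is the leader. Process the stages in increasing order. At stage $M$, consider the groups with mass in $[M,2M)$.

- While two of them have leaders at $\rho$-distance at most $2$, merge them and record a *hop* from one leader to the other. The latter leads the merged group, whose mass is at least $2M$.
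- If the unit $\rho$-ball of a remaining leader contains a user of positive rate served at an earlier level, record a hop to that user. The group joins that user's pool.
- Every other remaining group is *stuck*. It is dissolved, and its users wait for the next level.

Any group left after the last stage has mass at least $d^2/\varepsilon^2$. It becomes a new pool, with its leader as root and anchor.

**Step 2: Little mass is stuck.** At stage $M$, the leaders of stuck groups are more than $2$ apart, so their unit balls are disjoint. Each ball has mass at least $AM$, because no leader is isolated. All of this mass lies in $U_\varepsilon$, since otherwise the group would have joined a pool.

There are thus at most $m(U_\varepsilon)/(AM)$ stuck groups at this stage. Their total mass is at most $2m(U_\varepsilon)/A$. Summing over at most $\Lambda$ stages,
$$
m(U_{2\varepsilon})\le\tfrac14m(U_\varepsilon)+\sum_Mm(I_{\varepsilon,M}).
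$$
Multiply by $2\varepsilon$ and sum over the levels. Since $m(U_{1/h})/h=\bar p$, we obtain
$$
\Sigma:=\sum_{\varepsilon=1/h,\dots,1}\varepsilon\,m(U_\varepsilon)\le2\bar p+4\sum_{\varepsilon,M}\varepsilon\,m(I_{\varepsilon,M}).\tag{6}
$$

**Step 3: The trees.** A hop recorded at $(\varepsilon,M)$ joins users with $\mathrm{dist}_\xi\le2\varepsilon$. It is realized by a network path of latency at most $h/\Lambda^2$ and price at most $2\varepsilon M$.

Follow the hops from a served user to its root. Within a level the stages strictly increase, and otherwise the level decreases. So there are at most $\Lambda^2$ hops, with total latency at most $h$.

For each pool, take a tree of least-latency paths from its root inside the union of its hop paths. This gives a valid $h$-pool. The price of the tree is at most the total price of those paths.

**Step 4: The cost.** A user served at level $\varepsilon$ is within $\mathrm{dist}_\xi$-distance $2\Lambda^2\varepsilon$ of its anchor. Its pool $S$ was created at a level at most $\varepsilon$, so $r(m(S))/m(S)\le\varepsilon$. A user of $U_1$ costs at most its mass.

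A stage records at most $m(U_\varepsilon)/M$ hops, with total price at most $2\varepsilon\,m(U_\varepsilon)$. The cost plus the price is therefore at most
$$
(1+2\Lambda^2+2\Lambda)\Sigma\le5\Lambda^2\Sigma.
$$
Now apply (6). $\square$

### C.4 Proof of Lemma B.4

We use the following consequence of [20, Lemma 3.1].

> **Padded partitions.** Every metric on at most $n$ points has a random partition into parts of diameter at most $1$ with this property: for each point, the closed ball of radius $1/\beta$ around it lies inside its part with probability at least $1/2$.

Such a point is called *padded*. The statement extends to our distances by identifying points at distance zero and treating components separately.

Draw independent partitions for $\rho_1$ and $\rho_2$. Call their parts **cells** and **regions**, respectively. Fix an outcome in which the set $I'\subseteq I_{\varepsilon,M}$ of isolated nodes padded in both partitions satisfies $m(I')\ge m(I_{\varepsilon,M})/4$.

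Call a pair $(X,P)$ of a cell and a region *relevant* if $X\cap P$ meets $I'$. In that case $X\cap P$ lies in the unit $\rho$-ball of an isolated node, so
$$
m(X\cap P)<AM<Ad^2/\varepsilon^2.\tag{7}
$$

**Step 1: The prior.** Put $\eta=\varepsilon/(2\beta)$. For each cell $X$, draw $\theta_X$ independently and uniformly from $\{\pm\eta/\sqrt d\}^d$. For $v\in X$, define
$$
\chi(v)=\min\{1,\beta\rho_1(v,\mathcal U\setminus X)\},\qquad f_v=\chi(v)\,g_{\theta_X},
$$
where the distance to the empty set is infinite.

Consider an edge $e=\{u,v\}$ of $G$. Within a cell, $|\chi(u)-\chi(v)|\le\beta\xi_e/\varepsilon$. Across cells, both $\chi(u)$ and $\chi(v)$ are at most $\beta\xi_e/\varepsilon$. In either case $\|f_u-f_v\|_{\mathcal H_x}\le\xi_e$. Hence $f\in\mathcal F_B$ for every draw. Also $\chi=1$ on $I'$.

**Step 2: Moving cuts.** Fix any protocol. For a region $P$, define
$$
\psi_P(v)=\big\lfloor h'\min\{1,\beta\rho_2(v,\mathcal U\setminus P)\}\big\rfloor.
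$$
This is $0$ outside $P$ and $h'$ on $I'\cap P$. Call $(v,t)$ *interior* if $1\le t\le\psi_P(v)$. A message is *crossing* if it is received at an interior pair but was not written at one.

Let $k$ be the number of crossing messages from $u$ to $v$ over a link $\ell$. Then $k=(\psi_P(v)-\psi_P(u)-\tau_\ell)_+$. Put $q_\ell=\beta h'\pi_\ell/(\varepsilon M)$. The bound on $h'$ gives
$$
\psi_P(v)-\psi_P(u)<\tau_\ell/2+q_\ell+1.
$$
If $k\ge1$, then $k<q_\ell+1/2\le q_\ell+k/2$. So $k\le2q_\ell$ in all cases. In particular, no message on a link of infinite bandwidth is crossing.

Let $b_P$ be the total number of crossing bits for $P$. Each direction of a link counts only for the region of its receiver. Therefore
$$
\sum_Pb_P\le\frac{4\beta d\,h'\Pi}{\varepsilon M}.
$$

Let $\Omega$ collect all activations and all randomness of the protocol. Let $Z_P$ consist of $\Omega$, the crossing messages, and the rewards observed at interior pairs. By induction on time, every action and message at an interior pair is determined by $\Omega$ and the earlier entries of $Z_P$.

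**Step 3: Information.** We claim that for any set $\mathcal S$ of cells relevant to $P$,
$$
\sum_{X\in\mathcal S}I(\theta_X;Z_P)\le b_P+|\mathcal S|\,d/16,
$$
with mutual information measured in nats.

The parameters are independent, so the left side is at most $I(\theta_{\mathcal S};Z_P\mid\theta_{\mathcal S^c},\Omega)$. This is at most the expected log-likelihood ratio of $Z_P$ against any reference law that does not depend on $\theta_{\mathcal S}$.

List the entries of $Z_P$ in the order in which they are generated. Define the reference law entry by entry.

- Crossing messages are uniform bit strings. Their true conditional probabilities are at most one, so they contribute at most $b_P$.
- Rewards in cells outside $\mathcal S$ have their true conditional laws. They contribute zero.
- Rewards in a cell $X\in\mathcal S$ follow the predictive law of Bayesian linear regression with prior $N(0,s^2I_d)$. The regression uses only the earlier rewards of $Z_P$ in that cell.

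The regressors are the vectors $\chi(v)(g_1(x),\dots,g_d(x))$. They have norm at most $1$ by Bessel's inequality. Let $H$ be the sum of their outer products in cell $X$.

By Bayes' rule, the likelihood ratio for this cell equals the Gaussian posterior density at $\theta_X$ divided by the Gaussian prior density there. This identity holds for every realized sequence of regressors, however they were chosen. Bounding the posterior density by its maximum shows that the log ratio is at most
$$
\frac{\eta^2}{2s^2}+\frac12\log\det(I+s^2H)\le\frac{\eta^2}{2s^2}+\frac{s^2}2\operatorname{tr}H.\tag{8}
$$
By (7), $\mathbb E\operatorname{tr}H\le h'p(X\cap P)\le Ad^2/\varepsilon^2$. Choose $s^2=\eta\varepsilon/(d\sqrt A)$. The expectation of (8) is then at most $d\sqrt A/(2\beta)\le d/16$, because $\Lambda\ge2$. This proves the claim.

**Step 4: Few cells are learned.** Call a relevant pair $(X,P)$ *informed* if $I(\theta_X;Z_P)>d/8$. Applying Step 3 to the informed cells of $P$ shows that there are at most $16b_P/d$ of them. By (7) and Step 2, the sets $X\cap P$ of all informed pairs have total mass at most
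$$
AM\cdot\frac{16}d\sum_Pb_P\le\frac{64A\beta h'\Pi}{\varepsilon}.
$$

**Step 5: Regret.** Let $u\in I'$ have positive rate and lie in an uninformed pair $(X,P)$. For $t\le h'$, let $\tilde x$ be the arm that $u$ would play in round $t$ if it were active. By Step 2, $\tilde x$ is a function of $Z_P$.

For any fixed $v$ in the unit ball, $\langle\theta_X,v\rangle$ is centered and sub-Gaussian with variance proxy $\eta^2/d$. The Donsker–Varadhan inequality gives
$$
\mathbb E\langle\theta_X,a(\tilde x)\rangle\le\eta\sqrt{2I(\theta_X;Z_P)/d}\le\eta/2.
$$
The activation of $u$ in round $t$ is independent of $(\theta_X,\tilde x)$. By Assumption 2, the expected regret of $u$ in that round is at least $p_u\Delta\eta/2$.

All other regret terms are nonnegative, and the protocol was arbitrary. Hence
$$
R_T^*\ge\frac{\Delta\eta}2\cdot\frac{h'}h\Big(\frac{m(I_{\varepsilon,M})}4-\frac{64A\beta h'\Pi}\varepsilon\Big).
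$$
Substituting $\eta=\varepsilon/(2\beta)$ and rearranging proves the lemma. $\square$

## D Proofs of the Explicit Rates

We use two elementary facts. First, $r$ is nondecreasing and $r(m)/m$ is nonincreasing, so
$$
r(m')\le r(m)+m'\,r(m)/m.\tag{9}
$$
Second, suppose every node of a graph chooses the center that minimizes its shortest-path distance plus a constant attached to that center. Break ties in a fixed order. Then every node on a shortest path from a node to its chosen center chooses the same center.

### D.1 Proof of Proposition 4.1

**The first bound.** If $h<2\tau$, singleton pools cost at most $nd\sqrt{2p\tau}$. Otherwise, by (5), it suffices to build a cheap feasible plan for each fixed $\xi$.

The rounding in Lemma B.2 gives a central plan of cost at most $2\Lambda V_h^{\mathrm c}$. Let each user $u$ move to the pool $(S,o)$ of this plan that minimizes $\mathrm{dist}_\xi(u,o)+r(m(S))/m(S)$. By (9), the cost at most doubles. By the second fact, the new member sets are connected in $G$.

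Put $s=\lfloor h/\tau\rfloor\ge2$. For a member set of size $k$, cut an Euler tour of one of its spanning trees into at most $1+2k/s$ segments of at most $s$ edges. Assign each user to one segment that contains it, and keep the anchor. These are $h$-pools, and each link has load at most $2\le hc_\ell$.

Charge one segment to the old term $r(khp)$. Each other segment adds at most $d\sqrt{hp(s+1)}\le d(s+1)\sqrt{p\tau}$. Therefore $V_h\le4\Lambda V_h^{\mathrm c}+3nd\sqrt{p\tau}$.

**The second bound.** If $h<2\Lambda^2$, singleton pools cost $\tilde O(np)$. Otherwise fix $\xi$, and apply Lemma B.3 to the central network with $\pi=0$. Here $\rho_2\le1$, so isolation depends only on $\rho_1$.

Fix $(\varepsilon,M)$ and write $I=I_{\varepsilon,M}$. Take a padded partition for $\rho_1$ in which half the mass of $I$ is padded. For each cell $X$ that contains a padded node of $I$, let $\chi_X$ be the function $\chi$ of Appendix C.4 on $X$, extended by zero. These cells have mass at most $Ad^2/\varepsilon^2$. With $L$ the Laplacian of $G$,
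$$
\sum_X\chi_X^\top L\chi_X\le2\beta^2B^2/\varepsilon^2.
$$

The supports are disjoint, so every combination $v=\sum_X\alpha_X\chi_X$ satisfies $v^\top Lv\le2\sum_X\alpha_X^2\chi_X^\top L\chi_X$. By the Courant–Fischer theorem, at most $k$ of the cells have $\chi_X^\top L\chi_X<\lambda_{k+1}\|\chi_X\|^2/2$. Each other cell contains at most $2\chi_X^\top L\chi_X/\lambda_{k+1}$ padded nodes. Thus
$$
\varepsilon^2m(I)\le2kAd^2+8hp\beta^2B^2/\lambda_{k+1}.
$$
Since $m(I)\le N$ and $hp\le N/n$, we get $\varepsilon\,m(I)=\tilde O(d\sqrt{kN}+BN/\sqrt{n\lambda_{k+1}})$. Lemma B.3 and (5) finish the proof. $\square$

### D.2 Proof of Proposition 4.2

Let $\Phi(t)$ be the inner sum over users. It is nonincreasing and at most $\bar p$.

**Lower bound.** An $h$-pool with member $u$ lies in $\mathcal N(u,2h)$. Divide its cost among its members in proportion to their mass. The covering constraints then give $V_h\ge h\,\Phi(2h)$. Summing over $h$ proves the lower bound.

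**Upper bound.** If $h\le4\Lambda^3$, singleton pools cost $\tilde O(\bar p)$. Otherwise let $h_0$ be the largest power of two not above $h/\Lambda$, and put $s=\lfloor h_0/(2\Lambda^2)\rfloor\ge1$.

Apply Lemma B.3 at scale $h_0$ with $\xi=0$ and $\pi=0$. A user $u$ can be isolated at level $\varepsilon$ only if $\varepsilon<d\sqrt{A/(s\,p(\mathcal N(u,s)))}$. The resulting plan therefore costs
$$
\tilde O\big(\bar p+s\,\Phi(s)\big)\le\tilde O\Big(\bar p+\sum_{t\le T}\Phi(t)\Big).
$$

It remains to remove congestion. Let every node choose, among the reachable pools $S$ of positive rate, one that minimizes its latency to the root minus $h_0\log_2p(S)$. Compare this choice with a user's original pool. The chosen pool has at least half the original rate, and its root is within latency $\Lambda h_0\le h$.

By the second fact, the new pools have node-disjoint trees, so every load is at most one. Nodes of rate zero remain singleton pools. By (9), the cost at scale $h_0$ at most triples. Passing to scale $h$ multiplies it by at most $2\Lambda$. $\square$

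### D.3 Proof of Proposition 4.3

Put $t_0=\min\{\tau,k/c\}$. A pool has at most one member at each site, so $k\,r(sh)\le V_h\le sk\,r(h)$ for every $h$.

If $h\ge2t_0$, all $k$ cliques can be pooled through one of the hubs. Hence $V_h=k\,r(sh)$.

If $h\le t_0/2$, no tree uses a link of latency $\tau$. A pool with several members must then use the narrow link of each member's site. At any one site, such pools have total weight at most $hc\le k/2$. Singleton pools thus have weight at least $k/2$ per site, and $V_h\ge sk\,r(h)/2$.

Summing over $h$ and adding $\bar p=sk$ gives the claim. $\square$
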